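\documentclass[envcountsame]{llncs}
\usepackage{amsmath}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}

\begin{document}
\title{A Short Proof of Stochastic Stability for Norm Diffusion by Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \cite{IMR08} Istrate, Marathe and Ravi showed that Peyton Young's model of norm diffusion still selects the risk-dominant convention when the updating agent is chosen by a suitable random walk. Their proof rearranges spanning trees of minimal resistance. We replace it by a one-line computation: if the walk is irreducible, the stationary distribution is the \emph{product} of the Gibbs distribution and the stationary distribution of the walk. On every interaction graph without isolated vertices the theorem follows by letting the noise vanish. The original assumptions of weak reversibility and self-loops are not needed.
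\end{abstract}

\section{Introduction}

A coordination game has several equilibria, and the game alone does not say which of them a population will adopt. The notion of \emph{stochastic stability} \cite{FY90} gives an answer: let the agents revise their strategies with occasional mistakes, and ask which states keep positive long-run probability as mistakes become rare. In Peyton Young's model of norm diffusion \cite{You98} (see also \cite{Blu93}) the state selected is the one in which everybody plays the risk-dominant strategy.

That conclusion was obtained for agents activated independently at random. Istrate, Marathe and Ravi \cite{IMR08} asked how far it depends on the \emph{scheduler}. Their main result (Theorem~10 in the arXiv version) extends it to \emph{contagion}, where the opportunity to update travels from agent to agent along a random walk. They assume that the walk is irreducible, can stay in place, and can reverse each of its steps. The proof uses the characterization of stochastically stable states by rooted trees of minimal resistance. It reverses a path in such a tree, reattaches the remaining subtrees in four cases, and compares resistances. We know of no other proof of the theorem. The same method was later applied to Schelling's segregation model \cite{Ist18}, and other departures from random scheduling are studied in \cite{AN10,MS12}.

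We show that no trees are needed, because the stationary distribution can be written down. For every irreducible walk it is the Gibbs distribution times the stationary distribution of the walk (Theorem~\ref{main}(i)). This corrects a remark in \cite[Section~3.1]{IMR08}, according to which no product form exists in general. The theorem of \cite{IMR08} follows at once (Theorem~\ref{main}(ii)). We state it for interaction graphs without isolated vertices, a condition that is tacit in \cite{IMR08} and without which the statement is false. The only result we quote is that a finite irreducible Markov chain has a unique stationary distribution, which is positive.

The ingredients are classical. The potential function and the Gibbs distribution of the model are due to Blume \cite{Blu93} and Young \cite{You98}. That each single-site update preserves the Gibbs distribution is the principle behind the \emph{Gibbs sampler} \cite{GG84,RR04}, and \cite{IMR08} itself uses it for non-adaptive schedulers. Product measures on states of the form (configuration, current site) are familiar from lamplighter chains \cite{LP17} and from the analysis of systematic scan by He, De~Sa, Mitliagkas and R\'e \cite{HDMR16}. Our contribution is the observation that the same principle settles the contagion model.

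\section{Preliminaries}

Agents are the vertices of a finite simple undirected graph $G=(V,E)$, whose edges carry weights $w_{jk}=w_{kj}>0$. A \emph{profile} is a vector $x\in\{\A,\B\}^V$. We write $x^j$ for the profile obtained from $x$ by changing the strategy of agent $j$, and $\A^V$ for the profile ``all $\A$''.

\subsection{Schedulers}

\begin{definition}
A \emph{contagion scheduler} is a family $(D_i)_{i\in V}$ of probability distributions on $V$. After agent $i$ has been scheduled, the next agent is $j$ with probability $D_i(j)$. The scheduler is \emph{irreducible} if the directed graph $H$ on $V$ with edges $\{(i,j): D_i(j)>0\}$ is strongly connected.
\end{definition}

The distributions $D_i$ are fixed: they depend neither on the profile nor on the noise level. The schedulers of \cite{IMR08} are the irreducible ones that also have \emph{self-loops} ($D_i(i)>0$ for all $i$) and are \emph{weakly reversible} ($D_i(j)>0$ if and only if $D_j(i)>0$).

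\subsection{Peyton Young's model of norm diffusion}

An agent who plays $z$ against $z'$ receives $m_{z,z'}$, where
\[
m_{\A,\A}=a,\qquad m_{\A,\B}=c,\qquad m_{\B,\A}=d,\qquad m_{\B,\B}=b .
\]
We assume throughout that $\A$ is strictly risk-dominant, in the sense that $a-d>b-c>0$. The payoff of agent $j$ in profile $x$ is
\[
\nu_j(x)=\sum_{k:\,\{j,k\}\in E} w_{jk}\,m_{x_j,x_k}.
\]
Let $0<\beta<\infty$. A scheduled agent chooses each of its two strategies with probability proportional to the exponential of $\beta$ times the resulting payoff. Thus an update of agent $j$ turns $x$ into $y$ with probability
\begin{equation}\label{update}
K_j(x,y)=
\begin{cases}
\dfrac{e^{\beta\nu_j(y)}}{e^{\beta\nu_j(y)}+e^{\beta\nu_j(y^j)}} & \text{if } x\in\{y,y^j\},\\[2ex]
0 & \text{otherwise.}
\end{cases}
\end{equation}

Let $w_{\A}(x)$ be the total weight of the edges both of whose endpoints play $\A$ in $x$, and define $w_{\B}(x)$ likewise. The \emph{potential}\footnote{The expression $\sum w_{jk}m_{x_j,x_k}$ displayed in \cite{IMR08} agrees with $\rho$, up to an additive constant, when $c=d$. The form used here is valid for all $c$ and $d$.} and the \emph{Gibbs distribution} are
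\[
\rho(x)=(a-d)\,w_{\A}(x)+(b-c)\,w_{\B}(x),
\qquad
\mu_\beta(x)=\frac{e^{\beta\rho(x)}}{\sum_y e^{\beta\rho(y)}} .
\]

\subsection{Stochastic stability}

We use the following textbook fact \cite[Section~1.5]{LP17}, which does not require aperiodicity.

\begin{proposition}\label{unique}
An irreducible Markov chain on a finite set has exactly one stationary distribution, and this distribution gives positive probability to every state.
\end{proposition}

\begin{definition}
Let $(M_\beta)_{\beta>0}$ be irreducible Markov chains on a common finite set, with stationary distributions $\Pi_\beta$. A state $s$ is \emph{stochastically stable} if $\liminf_{\beta\to\infty}\Pi_\beta(s)>0$.
\end{definition}

This is the definition of \cite{IMR08}, where the noise parameter is $\epsilon=e^{-\beta}$.

\section{Results}

We begin with two standard properties of the Gibbs distribution. Neither involves the scheduler.

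\begin{lemma}\label{gibbs}
\begin{enumerate}
\item[(i)] For every agent $j$ and profile $y$, $\ \sum_x\mu_\beta(x)K_j(x,y)=\mu_\beta(y)$.
\item[(ii)] If $G$ has no isolated vertices, then $\mu_\beta(\A^V)\to1$ as $\beta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $j$ switches from $\B$ to $\A$. An edge $\{j,k\}$ then changes $\nu_j$ and $\rho$ by the same amount, namely $w_{jk}(a-d)$ if $k$ plays $\A$ and $w_{jk}(c-b)$ if $k$ plays $\B$. The other edges change neither. Hence $\nu_j(y)-\nu_j(y^j)=\rho(y)-\rho(y^j)$, so $\nu_j$ may be replaced by $\rho$ in (\ref{update}). This gives
\[
\sum_x\mu_\beta(x)K_j(x,y)
=\bigl(\mu_\beta(y)+\mu_\beta(y^j)\bigr)\,
\frac{\mu_\beta(y)}{\mu_\beta(y)+\mu_\beta(y^j)}
=\mu_\beta(y).
\]

(ii) Since $a-d>b-c>0$, an edge makes its largest possible contribution to $\rho$ exactly when both endpoints play $\A$. Every vertex lies on an edge, so $\A^V$ is the only maximizer of $\rho$. For each $x\ne\A^V$ we get $\mu_\beta(x)\le e^{-\beta(\rho(\A^V)-\rho(x))}\to0$. \qed
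\end{proof}

\subsection{Main result: Diffusion of norms by contagion}

As in \cite{IMR08}, a state of the system is a pair $(x,i)$, where $x$ is the current profile and $i$ is the agent scheduled last. In one step an agent $j$ is drawn from $D_i$ and updates its strategy. The transition probabilities are therefore
\[
M_\beta\bigl((x,i),(y,j)\bigr)=D_i(j)\,K_j(x,y).
\]

\begin{theorem}\label{main}
Consider an irreducible contagion scheduler, and let $\sigma$ be the stationary distribution of its random walk on $V$.
\begin{enumerate}
\item[(i)] For every $\beta>0$ the chain $M_\beta$ is irreducible, and its stationary distribution is
\[
\Pi_\beta(x,i)=\mu_\beta(x)\,\sigma(i).
\]
\item[(ii)] If $G$ has no isolated vertices, then the stochastically stable states are exactly those in $Q=\{(\A^V,i): i\in V\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(x,i)$ and $(y,j)$ be states. As $H$ is strongly connected, it contains a walk $i=i_0,i_1,\dots,i_T=j$ with $\{i_1,\dots,i_T\}=V$. With positive probability the scheduler follows this walk and every scheduled agent $k$ chooses $y_k$. This leads from $(x,i)$ to $(y,j)$, so $M_\beta$ is irreducible.

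By the stationarity of $\sigma$ and Lemma~\ref{gibbs}(i), for every state $(y,j)$,
\begin{equation}\label{balance}
\begin{split}
\sum_{x,i}\mu_\beta(x)\sigma(i)\,D_i(j)K_j(x,y)
&=\Bigl(\sum_x\mu_\beta(x)K_j(x,y)\Bigr)\Bigl(\sum_i\sigma(i)D_i(j)\Bigr)\\
&=\mu_\beta(y)\,\sigma(j).
\end{split}
\end{equation}
So the product distribution is stationary, and by Proposition~\ref{unique} it equals $\Pi_\beta$.

(ii) By part (i) and Lemma~\ref{gibbs}(ii), $\Pi_\beta(x,i)$ tends to $\sigma(i)$ if $x=\A^V$, and to $0$ otherwise. By Proposition~\ref{unique}, $\sigma(i)>0$ for every $i$. \qed
\end{proof}

The theorem of \cite{IMR08} is now proved. The rest of the paper discusses the hypotheses and gives one further application.

\subsection{The role of the hypotheses}

\emph{Isolated vertices.} If $v$ is isolated, then $\rho$ does not depend on $x_v$, and Theorem~\ref{main}(i) gives $\Pi_\beta(x,i)=\Pi_\beta(x^v,i)$. The set of stochastically stable states is then closed under changing the strategy of $v$, so it is not $Q$. Thus Theorem~\ref{main}(ii) covers every graph for which the statement in \cite{IMR08} is true.

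\smallskip\noindent
\emph{Reversibility.} When $|V|\ge2$ the chain $M_\beta$ is not reversible, even if the walk is. Indeed, take $i\neq j$ with $D_i(j)>0$. The step $(x,i)\to(x^j,j)$ is possible, but the opposite step is not, since an update of $i$ cannot change the strategy of $j$. So the usual test of detailed balance does not reveal the product formula. Weak reversibility serves in \cite{IMR08} to retrace a path of a tree. Equation (\ref{balance}) retraces nothing, which is why that assumption can be dropped.

\smallskip\noindent
\emph{Adaptiveness.} The sum in (\ref{balance}) factors because $D_i(j)$ does not depend on $x$. This is the step that is lost for schedulers that inspect the agents' strategies, such as the adversary of \cite[Theorem~9(iii)]{IMR08}.

\subsection{Segregation by contagion}

The same computation replaces the tree argument of \cite{Ist18}. In that model each vertex $v$ of the $N\times N$ torus $(V,E)$, $N\ge3$, holds an agent of color $x_v\in\{-1,1\}$. Its utility is $r\sum_{u:\{u,v\}\in E}x_ux_v$ plus a personal constant, where $r>0$. A random walk on $V\times V$, independent of the colors and of $\beta$, schedules pairs of vertices. The two occupants swap or stay, with probabilities proportional to the exponential of $\beta$ times the sum of their resulting utilities.

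Swaps preserve the number of agents of each color, so we fix these numbers and let $X$ be the corresponding set of colorings. A coloring is \emph{maximally segregated} if it minimizes the number of bichromatic edges over $X$. For weakly reversible irreducible walks with self-loops, \cite{Ist18} shows that stochastically stable states are maximally segregated, and asks whether the converse holds.

\begin{proposition}
If the walk on $V\times V$ is irreducible, then a state $(x,e)$ of the chain on $X\times(V\times V)$ is stochastically stable if and only if $x$ is maximally segregated.
\end{proposition}

\begin{proof}
Put $\rho(x)=r\sum_{\{u,v\}\in E}x_ux_v$, and let $\mu_\beta$ be the distribution on $X$ proportional to $\exp(\beta\rho)$. Write $y^e$ for $y$ with the pair $e$ swapped, and $K_e$ for the transition matrix of an update of $e$.

A swap changes $x_ux_v$ only on edges with exactly one endpoint in the pair. Each such edge is counted once in $\rho$ and once in the sum of the two utilities, so these quantities change equally. If $y^e\ne y$, the calculation of Lemma~\ref{gibbs}(i) therefore gives $\sum_x\mu_\beta(x)K_e(x,y)=\mu_\beta(y)$. If $y^e=y$, the same identity holds because $K_e(x,y)$ is $1$ for $x=y$ and $0$ otherwise. By (\ref{balance}), $\mu_\beta(x)\sigma(e)$ is stationary, where $\sigma>0$ is the stationary distribution of the walk.

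The chain is irreducible. Any two colorings in $X$ differ by a sequence of swaps, and the walk can visit the required pairs in order and then end at any given pair, with all other swaps declined. Finally, as $\beta\to\infty$, $\mu_\beta$ tends to the uniform distribution on the maximizers of $\rho$, which are the maximally segregated colorings. \qed
\end{proof}

\section{Conclusions}

In Peyton Young's model, an irreducible contagion scheduler gives the same stationary distribution of profiles as the random scheduler, at every noise level. This is why it selects the same convention. The formula does not bound the time needed to reach that convention, which can depend on the scheduler \cite[Section~3.2]{IMR08}.

\end{document}
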